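# When Does Online Low-Rank Subspace Clustering Compute the Low-Rank Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Online low-rank subspace clustering (OLRSC) is a memory-efficient solver for Low-Rank Representation (LRR). It fixes two coefficient vectors for each sample on arrival, and the samples are clustered using the resulting matrix $X=UV^\top$. However, the existing analysis concerns only an auxiliary dictionary. In this paper, we determine $X$ entry by entry, for a warm-started run whose data-fit penalty is large and whose rank parameter is at least the rank of the data. The answer depends on the lengths of the samples. If these are equal, $X$ is asymptotically the batch LRR solution with explicitly rescaled rows and columns, and spectral clustering after one pass is consistent for independent subspaces. In general, the fraction of $\ell_1$ mass outside the diagonal blocks vanishes if and only if each subspace either has samples of one length or is orthogonal to all the others. The rate is then $1/\sqrt{\log n}$, which is sharp. We also characterize the datasets on which repeated epochs recover the LRR solution up to scale, and give six noiseless points on which LRR succeeds and OLRSC fails.

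## 1 Introduction

Low-Rank Representation [5] segments the columns of $Z\in\mathbb R^{p\times n}$ by solving
$$\min_{X,E}\ \|X\|_*+\lambda\|E\|_1\quad\text{s.t.}\quad Z=ZX+E,\tag{1.1}$$
and applying spectral clustering to $X$. To avoid storing $n^2$ unknowns, Shen, Li and Xu [13] factor $X=UV^\top$ and introduce a dictionary $D\approx ZU$ of size $p\times d$. Their algorithm, OLRSC, produces one row of $U$ and one row of $V$ per sample, using $O(pd)$ working memory.

However, their analysis is about $D$, while their clustering experiments use $X$. The factor $U$ does not even appear in their expected loss. We therefore ask: *which matrix does OLRSC output, and does it separate the subspaces?*

**Technical Challenges.** There are two obstacles. 1) The rows of $U$ come from one pass of coordinate descent on a severely underdetermined system. LRR needs the minimum-norm solution, which coordinate descent does not find in general. 2) The objective value gives no information. We will see that $\|X\|_*$ tends to infinity while the optimum of (1.1) stays bounded. We must instead follow the individual increments of $D$, of size roughly $1/t$, to vanishing relative error.

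We make three contributions. 1) We give an entrywise formula for $X$ on any sufficiently regular stream. 2) We find a necessary and sufficient condition for $X$ to become block diagonal, with the sharp rate, and prove that the whole one-pass pipeline is consistent on normalized data. 3) We determine exactly when repeated epochs recover the LRR solution, and show that clustering can fail otherwise.

### 1.1 Related Work

One line of work concerns batch representations. Costeira and Kanade [2] showed that the shape interaction matrix $Z^+Z$ is block diagonal for independent subspaces. It is the unique minimizer of $\|X\|_*$ subject to $Z=ZX$ [5, Theorem 4.1]. Related guarantees cover divide-and-conquer LRR [14], CUR decompositions [1] and, recently, minimizers of a factorized projector objective [10]. None of them treats coefficients that are fixed before later samples arrive.

A second line concerns online algorithms. The surrogate method of [9], used in [3, 13] and generalized in [6], yields stationarity statements about the dictionary. For sparse self-expression, [8] tracks a time-varying batch solution. We know of no earlier description of the matrix that OLRSC outputs, nor of a clustering guarantee for it.

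Several of our ingredients are known. The failure of coordinate descent to find minimum-norm solutions is discussed in [7]. Penalizing only the codes encourages a dictionary to grow, which is why [9] constrains it. The basis update is a recursive least-squares step, as in subspace tracking [16]. Lemma A.1 is the persistent-excitation argument of adaptive filtering [15], and our passage from eigenvectors to clusters follows [4, 12].

## 2 Notations and Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^+$ for the pseudoinverse, and $|M|$ for the entrywise absolute value. The samples $z_1,z_2,\dots$ span a space $S$ of dimension $r$. Given positive parameters $\lambda_1,\lambda_2,\lambda_3$, put
$$\gamma(z)=\|z\|^2+\frac1{\lambda_3},\qquad P_t=\frac{z_tz_t^\top}{\gamma(z_t)},\qquad \Phi_{t,k}=(I-P_t)\cdots(I-P_{k+1}),$$
with $\Phi_{t,t}=I$. These matrices are regarded as operators on $S$.

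### 2.1 Batch Solution

Suppose that $ZZ^\top/n\to\Sigma$, where $\Sigma$ has range $S$. Then $\Gamma=(ZZ^\top)^+Z$ has entries $O(1/n)$, and for large $n$ every feasible pair in (1.1) satisfies
$$\|X\|_*\ge\langle Z^+Z,X\rangle=\langle\Gamma,Z-E\rangle\ge r-O(1/n)\|E\|_1 .$$
So for fixed $\lambda$ and large $n$, the solution is $E=0$ and $X=Z^+Z$. Its entries are $n^{-1}(z_i^\top\Sigma^+z_j+o(1))$. A factorization of width $d$ can represent it exactly when $d\ge r$, and this is the regime we study.

### 2.2 Clustering Criteria

When sample $i$ has label $k_i$, we measure the departure from block structure by
$$\mathrm{Leak}_n=\sum_{i,j\le n:\ k_i\ne k_j}|X_{ij}|\ \Big/\sum_{i,j\le n}|X_{ij}| .$$
By spectral clustering into $K$ groups we mean the method of [11]. Take the $K$ leading eigenvectors of the symmetrically degree-normalized matrix $|X|+|X|^\top$, scale the nonzero rows to unit length, and apply a constant-factor approximation to $K$-means.

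## 3 Algorithm

We use the form of OLRSC with constant parameters, the data as their own atoms, and an exact basis update.

**Algorithm 1 (OLRSC [13]).** Start from $D_0,M_0\in\mathbb R^{p\times d}$ and $A_0=0$, $B_0=0$. For $t=1,2,\dots$, compute
$$\begin{aligned}
(v_t,e_t)&=\arg\min_{v,e}\ \tfrac{\lambda_1}2\|z_t-D_{t-1}v-e\|^2+\tfrac12\|v\|^2+\lambda_2\|e\|_1,\\
u_t&=(D_{t-1}-M_{t-1})^\top z_t/\gamma(z_t),\\
M_t&=M_{t-1}+z_tu_t^\top,\quad A_t=A_{t-1}+v_tv_t^\top,\quad B_t=B_{t-1}+(z_t-e_t)v_t^\top,\\
D_t&=(\lambda_1B_t+\lambda_3M_t)(\lambda_1A_t+\lambda_3I)^{-1}.
\end{aligned}$$
The output is $X_{ij}=u_i^\top v_j$.

The expected loss $f(D)$ is the mean of the minimum in the first line, with $D$ in place of $D_{t-1}$. Two facts shape our analysis.

**Proposition 3.1.**
1. *If $M_0=0$, then $X$ and every $D_t$ with $t\ge1$ have rank at most two.*
2. *For bounded i.i.d. samples, almost surely, if $D_t$ converges to a stationary point of $f$, then $A_t/t\to0$.*

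The first fact rules out the choice $M_0=0$ of [13], so we take $M_0=D_0$. It does not apply to the experiments in [13], which update the basis inexactly. The second fact shows that we cannot build on the convergence theorem of [13]: for Algorithm 1, its conclusion is incompatible with its hypothesis $A_t/t\succeq\beta_0I$, $\beta_0>0$.

## 4 Main Results and Proof Sketch

### 4.1 Assumptions

None of our assumptions concerns the later iterates. The third is needed only for the probabilistic results.

1. We have $0<\alpha_0\le\|z_t\|\le\alpha_1$. There are a positive semidefinite $\Sigma$ with range $S$ and a constant $L$ such that, for all $t\ge0$ and $k\ge1$,
$$\Big\|\sum_{i=t+1}^{t+k}(z_iz_i^\top-\Sigma)\Big\|\le L\sqrt{k\log(t+k+1)} .$$
2. We have $d\ge r$ and $M_0=D_0$. The column space of $D_0$ is $S$. Its smallest and largest nonzero singular values are $\sigma$ and $\bar\sigma$, with $\lambda_2\sigma^2\ge4\alpha_1$.
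3. The samples are i.i.d. with lengths in $[\alpha_0,\alpha_1]$, and $S=S_1\oplus\dots\oplus S_K$. Each label $k$ has positive probability. Given label $k$, the sample has a law $\mu_k$ on $S_k$ that gives no mass to any proper subspace of $S_k$.

Assumption 3 implies Assumption 1 almost surely, with $\Sigma=\mathbb E[zz^\top]$, by Hoeffding's inequality and a union bound over $(t,k)$. A suitable $D_0$ with $\bar\sigma=\sigma$ is obtained in $O(pd)$ memory by orthonormalizing preliminary samples that span $S$ and rescaling.

### 4.2 Main Theorems

The output is described by the *proxy samples* $y_t$, defined by $\Psi_0=0$ and
$$y_t=\Psi_{t-1}z_t/\gamma(z_t),\qquad \Psi_t=\Psi_{t-1}+(z_t-y_t)z_t^\top.\tag{4.1}$$
This is a relaxed Kaczmarz iteration for the equations
$$\Psi z_t=\gamma(z_t)z_t\quad\text{for all }t.\tag{4.2}$$
If these equations are consistent, then $y_t-z_t\to0$ (Lemma A.2). In particular, this happens when all samples have the same length. Define also
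$$s_t=\lambda_1\sigma^2+2\log t,\qquad \delta_t=\frac{\lambda_1(\bar\sigma^2-\sigma^2)+\log s_t}{s_t},\qquad \xi_t=1+\sum_{k=1}^{t-1}\|\Phi_{t-1,k}\| .$$

**Theorem 4.1 (Entries of $X$).** *Under Assumptions 1 and 2, there are $\lambda_*$ and $C$, depending only on the stream, $D_0$, $\lambda_2$ and $\lambda_3$, such that for all $\lambda_1\ge\lambda_*$ and all $i,j\ge1$,*
$$\Big|\,i\sqrt{s_is_j}\,X_{ij}-y_i^\top\Sigma^+z_j\Big|\le C\xi_i\big(\delta_i+\delta_j+i^{-1/3}\big).$$

The factors $\xi_i$ have bounded averages on i.i.d. streams and are bounded over repeated epochs. For normalized data, the leading term of $X_{ij}$ is therefore
$$\frac{z_i^\top\Sigma^+z_j}{2i\sqrt{\log i\,\log j}} .$$
This is the batch solution, rescaled in a way that involves none of the parameters. If $\bar\sigma=\sigma$, then $\delta_t=O(\log\lambda_1/\lambda_1)$ for every $t$, so the theorem is informative long before $\log t$ is large.

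**Theorem 4.2 (Block structure).** *Under Assumptions 2 and 3, the following hold almost surely for all sufficiently large $\lambda_1$.*
1. *$\mathrm{Leak}_n$ converges to a constant $\Lambda$ that depends only on the sampling law and $\lambda_3$.*
2. *$\Lambda=0$ if and only if, for each $k$, either $\|z\|$ is $\mu_k$-almost surely constant or $S_k$ is orthogonal to every other $S_l$.*
3. *In that case $\mathrm{Leak}_n=O(1/\sqrt{\log n})$. This order is attained whenever $\bar\sigma=\sigma$, $k_1\ne k_2$ and $z_1^\top z_2\neq0$.*

**Theorem 4.3 (Consistency of clustering).** *Suppose in addition that $\|z\|$ is almost surely constant on each subspace. Then, almost surely and for all sufficiently large $\lambda_1$, spectral clustering of the one-pass output mislabels a fraction $O(1/\sqrt{\log n})$ of the samples.*

**Remark 4.1.** The threshold for $\lambda_1$ depends on the stream but not on $n$. For a prescribed $\lambda_1$, the conclusions thus hold with a probability that tends to one as $\lambda_1\to\infty$.

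### 4.3 Proof Outline

The vector $u_t$ is computed from the gap $D_{t-1}-M_{t-1}$, which would close rapidly if the dictionary stopped moving. So we first need the increments of the dictionary. Let $\rho_t=\sqrt{s_t/\lambda_1}$ and $a_t=1/(\lambda_1t\rho_t)$.

**Proposition 4.4.** *In the setting of Theorem 4.1, $e_t=0$ for all $t$. There is a partial isometry $\Omega$ with range $S$ such that*
$$\|D_t/\rho_t-\Omega\|\le C\delta_t,\qquad \big\|(D_t-D_{t-1})/a_t-z_tz_t^\top\Sigma^+\Omega\big\|\le C(\delta_t+t^{-1/3}).$$

Each increment carries the factor $\Sigma^+$ that LRR requires. The update of $M_t$ passes these increments through the filter (4.1), which gives Theorem 4.1. It also follows that a fixed nonzero row of $X$ has length of order $\sqrt{n/\log n}$, so $\|X\|_*\to\infty$.

The first few rows of $X$ need not respect the subspaces. However, row $i$ has weight $1/(i\sqrt{s_i})$, and the first $n$ weights sum to about $\sqrt{2\log n}$. The later rows therefore dominate in $\ell_1$, which explains the rate in Theorem 4.2. Necessity of the length condition comes from the stationary version of (4.1). For Theorem 4.3, we show that any two samples from one subspace have many common neighbors.

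## 5 Extension to Multiple Epochs

The clustering experiments of [13] use several epochs. Fix a matrix $Z$ with $n$ nonzero columns, and present each column once per epoch, in any order, carrying the state forward. Assumption 1 holds with $\Sigma=ZZ^\top/n$. Let $X^{(m)}$ be the $n\times n$ matrix formed from the coefficients of epoch $m$. We keep Assumption 2 and take $\lambda_1\ge\lambda_*$.

**Theorem 5.1 (Recovery of the LRR solution).** *Group the columns of $Z$ by length. Then $2m\log m\cdot X^{(m)}\to Z^+Z$ if and only if the spans of the groups are linearly independent. In that case,*
$$\|m\,s_{mn}X^{(m)}-Z^+Z\|\le C(\delta_{mn}+m^{-1/3}).$$

The condition holds for every normalized dataset, whether or not it comes from a union of subspaces. Without normalization, the clusters can be wrong. Let $g_1,g_2,g_3$ be the standard basis of $\mathbb R^3$.

**Proposition 5.2.** *Present the following columns cyclically:*
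$$x_1=g_1,\quad x_2=g_1+g_3,\quad x_3=2g_1,\quad x_4=-x_2,\quad x_5=g_2,\quad x_6=g_2+\nu g_1 .$$
*For $\nu>0$, the components of the graph of $Z^+Z$ are the plane $\{1,3,5,6\}$ and the line $\{2,4\}$. If $\nu$ is small enough, spectral clustering of $X^{(m)}$ returns $\{1,2,3,4\}$ and $\{5,6\}$ for all large $m$.*

## 6 Conclusion

We identified the matrix that OLRSC outputs. It approaches a rescaled LRR solution on normalized data and can lose the block structure otherwise, so samples should be normalized before they are streamed. Our results require an exact basis update, a warm start and a large $\lambda_1$, for which we give no explicit threshold. They do not cover corrupted data of rank greater than $d$, as in the robustness experiments of [13].

## A Proof Preliminaries

We identify $S$ with $\mathbb R^r$, so that $\Sigma$ is invertible. Unrolling (4.1) gives
$$\Psi_t^\top=\sum_{k=1}^t\Phi_{t,k}z_kz_k^\top,\qquad\text{and hence}\qquad \|y_t\|\le C\xi_t.\tag{A.1}$$
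If the samples lie in independent subspaces, then
$$x^\top\Sigma^{-1}x'=0\qquad\text{for }x\in S_k,\ x'\in S_l,\ k\ne l.\tag{A.2}$$
Indeed, this quantity is unchanged by an invertible linear transformation of the data, and such a transformation makes the subspaces orthogonal.

**Lemma A.1.** *Under Assumption 1, $\|\Phi_{t,k}\|\le C\exp\big(-c(t-k)/\log^2(t+1)\big)$ for $t\ge1$ and $0\le k\le t$.*

**Proof.** Take $\tau=\lceil C_0\log(t+1)\rceil$ with $C_0$ large. On every window of length $\tau$ in $[1,t]$, Assumption 1 gives $\sum P_l\succeq c\tau I$. Number the window $1,\dots,\tau$. For a unit vector $x_0$, put $x_l=(I-P_l)x_{l-1}$ and $h=\sum_l x_{l-1}^\top P_lx_{l-1}$.

Since $0\preceq P_l\preceq I$, we have $\|x_\tau\|^2\le1-h$ and $\|x_l-x_0\|\le\sqrt{\tau h}$. By Minkowski's inequality,
$$\sqrt{c\tau}\le\Big(\sum_l x_0^\top P_lx_0\Big)^{1/2}\le\sqrt h+\tau\sqrt h .$$
Thus $h\ge c/(4\tau)$. Multiplying over $\lfloor(t-k)/\tau\rfloor$ windows proves the claim. ∎

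**Lemma A.2.** *Under Assumption 1, if $\Psi_*$ solves (4.2), then $\|y_t-z_t\|=O(1/t)$.*

**Proof.** We have $\Psi_*P_t=z_tz_t^\top$, so $\Psi_t-\Psi_*=(\Psi_{t-1}-\Psi_*)(I-P_t)=-\Psi_*\Phi_{t,0}^\top$. Apply Lemma A.1. ∎

**Lemma A.3.** *Under Assumption 3, recursion (4.1) has an integrable stationary ergodic solution $(\bar\Psi_t,\bar y_t)$, with $\bar\Psi_{t-1}$ independent of $z_t$ and $\mathbb E[\bar y_tz_t^\top]=\Sigma$. Almost surely, $y_t-\bar y_t\to0$ and $\sum_{t\le n}\xi_t=O(n)$.*

**Proof.** Extend the i.i.d. sequence to all integer times. Since $\mathbb EP_t\succeq cI$, we have $\mathbb E\|\Phi_{t,k}\|_F^2\le r(1-c)^{t-k}$. The sums defining $\Psi_t$ in (A.1) and $\xi_t$ therefore remain integrable when extended over the whole past. This defines stationary ergodic sequences $\bar\Psi_t$ and $\bar\xi_t\ge\xi_t$.

Now $\bar\Psi_t-\Psi_t=\bar\Psi_0\Phi_{t,0}^\top\to0$, and the ergodic theorem bounds the averages of $\xi_t$. Taking expectations in (4.1) gives $\mathbb E[\bar y_tz_t^\top]=\Sigma$. ∎

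## B Proof Details

### B.1 Proof of Proposition 3.1

Optimality in $v$ gives
$$v_t=\lambda_1D_{t-1}^\top(z_t-D_{t-1}v_t-e_t).\tag{B.1}$$
Suppose a subspace $\mathcal R\subset\mathbb R^d$ contains the rows of $D,M,A,B$ at time $t-1$. Then it contains $u_t$ and $v_t$. The symmetric matrix $\lambda_1A_t+\lambda_3I$ preserves $\mathcal R$, so $\mathcal R$ also contains the rows at time $t$. If $M_0=0$, this property holds at time 1 with $\mathcal R=\mathrm{span}(u_1,v_1)$. This proves the first claim.

The optimal pair $(v,e)$ is unique and bounded, hence continuous in $(z,D)$. The envelope theorem and (B.1) give $\mathrm{Tr}(D^\top\nabla f(D))=-\mathbb E\|v(z,D)\|^2$. At a stationary point $D_\infty$, the code $v(z,D_\infty)$ thus vanishes on the support of $z$. If $D_t\to D_\infty$, uniform continuity gives $v_t\to0$, and so $A_t/t\to0$. ∎

### B.2 Proof of Proposition 4.4

Put $\epsilon=1/\lambda_1$ and $\kappa=\lambda_3\epsilon$. In Sections B.2 and B.3, all constants are independent of time and of $\epsilon$, and $\epsilon$ is sufficiently small.

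Set $s_0=s_1$, $\rho_0=\rho_1$, $\delta_0=\delta_1$ and $\theta_t=1/s_t+t^{-1/3}$. For $t\ge1$ we use
$$\rho_t/s_t=\epsilon/\rho_t,\qquad \sigma\le\rho_t\le C\sqrt{\log(t+1)},\qquad 1/s_t\le\delta_t\le C .$$
We also have $s_k\ge s_t/2$ and $\delta_k\le2\delta_t$ whenever $\sqrt t\le k\le t$ or $k=t-1$. Define
$$H_t=D_tD_t^\top,\quad R_t=\epsilon(H_t+\epsilon I)^{-1},\quad Q_t=A_t+\kappa I,\quad W_t=D_t-M_t,\quad \Delta_t=D_t-D_{t-1}.$$

**Reduction.** Suppose $D_{t-1}$ has column space $S$ and nonzero singular values at least $\sigma/2$. With $e=0$, the optimal $v$ leaves the residual $R_{t-1}z_t$, and
$$\lambda_1\|R_{t-1}z_t\|\le4\alpha_1/\sigma^2\le\lambda_2 .$$
This verifies the optimality condition for $e_t=0$.

While this holds, the columns of $D_t,M_t,B_t$ stay in $S$. By Section B.1, their rows stay in the row space of $D_0$. We identify that space with $\mathbb R^r$ too, so all matrices are square.

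The identity $D_tQ_t=B_t+\kappa M_t$ holds also at $t=0$, because $M_0=D_0$. Subtracting it at consecutive times, and using $W_t=(I-P_t)W_{t-1}+\Delta_t$, we obtain
$$v_t=D_{t-1}^{-1}(I-R_{t-1})z_t,\quad \Delta_t=(R_{t-1}z_tv_t^\top+\kappa P_tW_{t-1})Q_t^{-1},\quad W_t=\sum_{k=1}^t\Phi_{t,k}\Delta_k.\tag{B.2}$$
We prove by induction that
$$\text{the singular values of }D_t\text{ lie in }[\rho_t/2,\ 2\rho_t\bar\sigma/\sigma],\qquad\|\Delta_t\|\le\sqrt\epsilon/t.\tag{B.3}$$
Fix $T\ge2$ such that $\sum_{t/2<i\le t}z_iz_i^\top\succeq t\Sigma/4$ for all $t>T$.

**Step 1: the first $T$ samples.** Let $t\le T$ and suppose $\Delta_k=O(\epsilon)$ for $k<t$. Then $W_{t-1}$ and $R_{t-1}$ are $O(\epsilon)$, and
$$F:=[v_1,\dots,v_t]=D_0^{-1}[z_1,\dots,z_t]+O(\epsilon).$$
By Weyl's inequality, each singular value $\varsigma$ of $F$ is either at least $c$ or $O(\epsilon)$. In both cases $\varsigma/(\kappa+\varsigma^2)\le C$. Since $Q_t=\kappa I+FF^\top$, we get $\|Q_t^{-1}v_t\|\le C$.

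Also $\kappa\|Q_t^{-1}\|\le1$, so (B.2) gives $\Delta_t=O(\epsilon)$. The constants grow only $T$ times, so (B.3) holds up to time $T$.

**Step 2: the size of an increment.** Let $t>T$ and assume (B.3) before time $t$. Put
$$\hat z_i=D_{t-1}v_i=D_{t-1}D_{i-1}^{-1}(I-R_{i-1})z_i,\qquad G_t=D_{t-1}Q_tD_{t-1}^\top=\kappa H_{t-1}+\sum_{i\le t}\hat z_i\hat z_i^\top .$$
We have $\|R_{i-1}\|\le C/s_i$. For $i>t/2$, (B.3) gives $\|D_{t-1}-D_{i-1}\|\le\sqrt\epsilon$, so $\hat z_i=z_i+O(\sqrt\epsilon)$. Hence $G_t\succeq ctI$ and $\|Q_t^{-1}\|\le C\rho_t^2/t$.

Lemma A.1 and (B.3) give $\|W_{t-1}\|\le Ct^{-1/2}$. The term of $\Delta_t$ containing $W_{t-1}$ is therefore $O(\epsilon\rho_t^2t^{-3/2})=O(a_tt^{-1/3})$. Consequently,
$$\Delta_t=R_{t-1}z_t\hat z_t^\top G_t^{-1}D_{t-1}+O(a_tt^{-1/3}).\tag{B.4}$$
In particular, $\|\Delta_t\|\le Ca_t\le\sqrt\epsilon/t$, which is the second half of (B.3). The same argument and Step 1 give $\|\Delta_k\|\le Ca_k$ for every $k\le t$.

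**Step 3: the form of an increment.** For $\sqrt t\le i\le t$, summing the last bound gives
$$\|D_{t-1}-D_{i-1}\|\le C\frac{\epsilon}{\rho_t}\Big(1+\log\frac ti\Big),\qquad\text{so}\qquad \|\hat z_i-z_i\|\le C\,\frac{1+\log(t/i)}{s_t}\le C .$$
These errors sum to $O(t/s_t)$. For $i<\sqrt t$ we have $\|\hat z_i\|^2\le C\log t$, and also $\kappa\|H_{t-1}\|\le C\log t$.

Assumption 1 now gives $G_t/t=\Sigma+O(\theta_t)$. Since $G_t\succeq ctI$, it follows that $tG_t^{-1}=\Sigma^{-1}+O(\theta_t)$. Substitute this, $\hat z_t=z_t+O(1/s_t)$ and $R_{t-1}=\epsilon H_{t-1}^{-1}+O(s_t^{-2})$ into (B.4):
$$\Delta_t=\frac\epsilon tH_{t-1}^{-1}z_tz_t^\top\Sigma^{-1}D_{t-1}+O(a_t\theta_t).\tag{B.5}$$
This holds at all earlier times as well. Up to time $T$ it follows from Step 1, because there $\theta_k\ge T^{-1/3}$.

**Step 4: closing the induction.** Let $1\le m<m'\le\min(2m,t)$. Assumption 1 and summation by parts give
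$$\sum_{m<k\le m'}z_kz_k^\top/k=\log(m'/m)\,\Sigma+O(m^{-1/3}).$$
On this interval $D_{k-1}=D_m+O(\rho_m/s_m)$. Replacing $D_{k-1}$ and $H_{k-1}$ by $D_m$ and $H_m$ in (B.5) therefore changes only the constant in the error. Summing,
$$D_{m'}=D_m+\epsilon\log(m'/m)H_m^{-1}D_m+O(\epsilon\theta_m/\rho_m).\tag{B.6}$$
Multiplying by the transpose gives $H_{m'}=H_m+2\epsilon\log(m'/m)I+O(\epsilon\theta_m)$. We sum over dyadic intervals and use $\sum_{2^l\le t}\theta_{2^l}\le C\log s_t$ to obtain
$$H_t=H_0+2\epsilon\log t\cdot I+O(\rho_t^2\log s_t/s_t).\tag{B.7}$$
The main term has eigenvalues in $[\rho_t^2,\rho_t^2\bar\sigma^2/\sigma^2]$. The ratio $\log s_t/s_t$ tends to zero with $\epsilon$, uniformly in $t$. This proves (B.3) for all $t$.

**Step 5: the limit.** By (B.7), $H_t=\rho_t^2(I+O(\delta_t))$. By (B.3), also $H_t^{-1}=\rho_t^{-2}(I+O(\delta_t))$. Since $\rho_{m'}/\rho_m=1+\log(m'/m)/s_m+O(s_m^{-2})$, equation (B.6) gives
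$$\|D_{m'}/\rho_{m'}-D_m/\rho_m\|\le C(\delta_m+m^{-1/3})/s_m .$$
Along $m=2^lt$ we have $s_m=s_t+2l\log2$, so the right sides sum to $O(\delta_t)$. Thus $D_t/\rho_t$ is Cauchy and lies within $C\delta_t$ of its limit $\Omega$. The limit is orthogonal because $\delta_t\to0$. Substituting into (B.5) gives the formula for the increments. ∎

### B.3 Proof of Theorem 4.1

Rotate the coefficient space so that $\Omega=I$, which does not change $X$. By (B.2), (B.3) and Proposition 4.4,
$$\tilde v_j:=\rho_jv_j=z_j+O(\delta_j),\qquad\tilde v_j\ne0.\tag{B.8}$$
By (B.2) and (A.1),
$$W_{i-1}/a_i-\Psi_{i-1}^\top\Sigma^{-1}=\sum_{k<i}\Phi_{i-1,k}\big(\Delta_k/a_i-z_kz_k^\top\Sigma^{-1}\big).$$
Each bracket is $O(i^2)$, so by Lemma A.1 the terms with $k<i-\sqrt i$ contribute $O(1/i)$. For the remaining terms, $a_k/a_i=1+O(i^{-1/2})$, and the bracket is $O(\delta_i+i^{-1/3})$ by Proposition 4.4. Since $u_i=W_{i-1}^\top z_i/\gamma(z_i)$,
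$$\tilde u_i:=u_i/a_i=\Sigma^{-1}y_i+O\big(\xi_i(\delta_i+i^{-1/3})\big).\tag{B.9}$$
Finally, $i\sqrt{s_is_j}\,X_{ij}=\tilde u_i^\top\tilde v_j$ and $\|y_i\|\le C\xi_i$. ∎

### B.4 Proof of Theorem 4.2

Here and in Section B.5, $\lambda_1$ is fixed and constants may depend on it. Let $w_i$ and $b_j$ be the probability weights on $\{1,\dots,n\}$ proportional to $1/(i\sqrt{s_i})$ and $1/\sqrt{s_j}$. Their normalizing sums are asymptotic to $\sqrt{2\log n}$ and $n/\sqrt{2\log n}$. The matrix
$$\hat X_{ij}=w_ib_j\,\tilde u_i^\top\tilde v_j$$
is a positive multiple of $X$. Put $\eta=1/\sqrt{\log n}$.

**The limit.** By (B.8), (B.9), Lemma A.3 and the ergodic theorem, the empirical laws of $(\tilde u_i,k_i)$ and $(\tilde v_j,k_j)$ converge to those of $(\Sigma^{-1}\bar y_1,k_1)$ and $(z_1,k_1)$. The convergence is weak and includes first moments. By summation by parts, the same holds with weights $w$ and $b$, because the unnormalized weights decrease and have divergent sums.

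The $\tilde v_j$ are bounded, so we may pass to the limit in the double sums:
$$\mathrm{Leak}_n\to\Lambda=\frac{\mathbb E\big[|\bar y_1^\top\Sigma^{-1}z'|\,\mathbf 1\{k'\ne k_1\}\big]}{\mathbb E|\bar y_1^\top\Sigma^{-1}z'|}.$$
Here $(z',k')$ is an independent sample with its label. The denominator is positive because $\mathbb E[\bar y_1z_1^\top]=\Sigma$.

**Necessity.** Suppose $\Lambda=0$. By (A.2), $\bar y_1\in S_{k_1}$ almost surely. Since $\bar\Psi_0$ is independent of $z_1$ and each $\mu_k$ spans $S_k$, the matrix $\bar\Psi_0$ almost surely preserves every $S_k$. By stationarity, so does $\bar\Psi_1$, and hence so does their difference $(z_1-\bar y_1)z_1^\top$.

Suppose that $S_k$ is not orthogonal to some $x\in S_l$ with $l\ne k$. On the event $k_1=k$,
$$(z_1-\bar y_1)\,z_1^\top x\in S_k\cap S_l=\{0\},$$
and $z_1^\top x\ne0$ almost surely. Thus $\bar y_1=z_1$ on this event.

By Fubini's theorem, there is a fixed matrix $\Psi$ with $\Psi z=\gamma(z)z$ for $\mu_k$-almost every $z$. One of its finitely many eigenspaces has positive $\mu_k$-mass, and therefore contains $S_k$. So $\gamma(z)$, and hence $\|z\|$, is $\mu_k$-almost surely constant.

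**Sufficiency and rate.** Call $S_k$ isolated if it is orthogonal to all the others, and let $S'$ be the sum of the remaining subspaces. Recursion (4.1) splits over the orthogonal decomposition into $S'$ and the isolated subspaces.

If $S_{k_i}$ is isolated, then $y_i\in S_{k_i}$. On $S'$, the length condition lets us solve (4.2) by the map that multiplies each $S_k$ by its value of $\gamma$. The proof of Lemma A.2, restricted to $S'$, then gives $y_i=z_i+O(1/i)$ for samples in $S'$. By (A.2) and Theorem 4.1,
$$\sum_{k_i\ne k_j}|\hat X_{ij}|\le C\sum_iw_i\xi_i(\delta_i+i^{-1/3})+C\Big(\sum_iw_i\xi_i\Big)\Big(\sum_jb_j\delta_j\Big).$$
Since $\xi_i$ has bounded averages and its coefficients decrease, summation by parts lets us replace it by a constant. The series $\sum_i(\delta_i+i^{-1/3})/(i\sqrt{s_i})$ converges, so the first term is $O(\eta)$. The second is $O(\log\log n/\log n)$. The total mass of $|\hat X|$ has a positive limit, so $\mathrm{Leak}_n=O(\eta)$.

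**Sharpness.** If $\bar\sigma=\sigma$, then $R_0$ is scalar. Also $v_1$ is an eigenvector of $Q_1$, so by (B.2), $W_1$ is a positive multiple of $z_1v_1^\top$. If $z_1^\top z_2\ne0$, then $\tilde u_2$ is a nonzero multiple of $\tilde v_1=z_1+O(\delta_1)$.

The constant in (B.8) does not depend on $\lambda_1$, and $\delta_1\to0$ as $\lambda_1\to\infty$. So for large $\lambda_1$, the vector $\tilde u_2$ is not orthogonal to $S_{k_1}$. It follows that $\sum_{j:k_j=k_1}|\hat X_{2j}|\ge cw_2\ge c'\eta$ for large $n$. These entries lie outside the blocks when $k_1\ne k_2$. ∎

### B.5 Proof of Theorem 4.3

Here (4.2) is consistent. By Lemma A.2, the $w$-weighted law of $\tilde u_i$ converges to that of $\Sigma^{-1}z$, with first moments.

**Common neighbors.** Let $\Pi_k$ project onto $S_k$ along the other subspaces. By (B.8), after changing finitely many labels we have $\|\Pi_{k_j}\tilde v_j\|\ge c$ for every $j$. A fixed row or column of $|\hat X|$ has mass $O(\eta)$, so the mass outside the blocks remains $O(\eta)$.

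Consider the continuous function
$$(x,x')\mapsto\mathbb E\min\big(|z^\top\Sigma^{-1}x|,\ |z^\top\Sigma^{-1}x'|\big).$$
It is positive whenever $\Pi_kx$ and $\Pi_kx'$ are both nonzero. Indeed, by (A.2) both linear forms are then nonzero on $S_k$, and $\mu_k$ gives no mass to their kernels. Weak convergence with first moments is uniform over 1-Lipschitz test functions. By compactness, for large $n$,
$$\sum_iw_i\min\big(|\tilde u_i^\top\tilde v_j|,\ |\tilde u_i^\top\tilde v_{j'}|\big)\ge c\qquad\text{whenever }k_j=k_{j'}.\tag{B.10}$$
In particular, column $j$ of $|\hat X|$ has sum between $cb_j$ and $Cb_j$. Let $\deg_j$ be the degree of $j$ in $|\hat X|+|\hat X|^\top$, and let $\mathrm{vol}_k$ be the total degree of class $k$. Then $\deg_j\ge cb_j$ and $c\le\mathrm{vol}_k\le C$.

**The embedding.** Let $\phi_j\in\mathbb R^K$ be row $j$ of the eigenvector matrix divided by $\sqrt{\deg_j}$. These vectors minimize
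$$\mathcal E=\sum_{i,j}|\hat X_{ij}|\,\|\phi_i-\phi_j\|^2\qquad\text{subject to}\qquad\sum_j\deg_j\phi_j\phi_j^\top=I .$$
Comparison with the normalized class indicators gives $\mathcal E\le C\eta$. For $k_j=k_{j'}$, inequality (B.10) gives
$$\|\phi_j-\phi_{j'}\|^2\le C\sum_iw_i\Big(|\tilde u_i^\top\tilde v_j|\,\|\phi_i-\phi_j\|^2+|\tilde u_i^\top\tilde v_{j'}|\,\|\phi_i-\phi_{j'}\|^2\Big).$$
Let $m_k$ be the $b$-weighted mean of $\phi$ over class $k$. Each class has $b$-mass bounded below. Multiplying by $b_jb_{j'}$ and summing therefore yields
$$\sum_jb_j\|\phi_j-m_{k_j}\|^2\le C\mathcal E\le C\eta.\tag{B.11}$$
The constraint and $\deg_j\ge cb_j$ give $\|m_k\|\le C$.

Next we show that $\sum_i\deg_i\|\phi_i-m_{k_i}\|^2\le C\eta$. The column part of the degree is covered by (B.11). For the row part, write
$$\phi_i-m_{k_i}=(\phi_i-\phi_j)+(\phi_j-m_{k_j})+(m_{k_j}-m_{k_i}),$$
and sum the squared norms against $|\hat X_{ij}|$. The three terms are controlled by $\mathcal E$, by (B.11), and by the mass outside the blocks.

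The constraint now gives $\sum_k\mathrm{vol}_k\,m_km_k^\top=I+O(\sqrt\eta)$. Hence the $K$ vectors $\sqrt{\mathrm{vol}_k}\,m_k$ are asymptotically orthonormal.

**Rounding.** Let hats denote scaling to unit length. We have $\|\hat\phi_j-\hat m_k\|\le2\|\phi_j-m_k\|/\|m_k\|$ and $b_j\ge c/n$. So (B.11) gives $\sum_j\|\hat\phi_j-\hat m_{k_j}\|^2\le C\eta n$.

An approximate $K$-means solution thus has cost $O(\eta n)$. All but $O(\eta n)$ samples are then assigned a center within distance $1/2$ of $\hat m_{k_j}$. These $K$ balls are disjoint, and each class has at least $cn$ members, so each ball contains exactly one center. At most $O(\eta n)$ samples are mislabeled. ∎

### B.6 Proof of Theorem 5.1

The map $I-P_t$ shortens every vector except those orthogonal to $z_t$, which it fixes. The columns span $S$ and there are finitely many orders, so the product over any epoch has norm at most some $q<1$. Hence $\xi_t$ and $\Psi_t$ are bounded.

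Let $Y_m$ collect the proxy samples of epoch $m$, ordered as the columns of $Z$. Theorem 4.1 gives
$$m\,s_{mn}X^{(m)}=Y_m^\top(ZZ^\top)^+Z+O(\delta_{mn}+m^{-1/3}).\tag{B.12}$$
Now $s_{mn}\sim2\log m$, and $(ZZ^\top)^+Z$ has column space $S$. The claimed convergence is therefore equivalent to $y_t-z_t\to0$.

The spans of the groups are independent exactly when (4.2) is consistent, since eigenspaces for distinct eigenvalues are independent. If (4.2) is consistent, Lemma A.2 gives the convergence and the bound.

Conversely, suppose $y_t-z_t\to0$. By (4.1), the variation of $\Psi_t$ within an epoch tends to zero. Any limit point of the bounded sequence $\Psi_{mn}$ then solves (4.2). ∎

### B.7 Proof of Proposition 5.2

For $\nu>0$, the plane and the line are independent, so $Z^+Z$ has no entries between them. Samples 2 and 4 are joined. If the samples of the plane were disconnected, they would lie on two $\Sigma^{-1}$-orthogonal lines. This is impossible because they have three different directions.

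One epoch acts on $\Psi$ as an affine contraction. So (4.1) converges to a periodic solution $\Psi^0,\dots,\Psi^6=\Psi^0$, which is continuous in $\nu$. Let $Y$ collect its proxy samples. By (B.12), the rescaled output converges to $X^\infty=Y^\top(ZZ^\top)^{-1}Z$.

Periodicity gives $YZ^\top=ZZ^\top$, so $ZX^\infty=Z$. Parallel samples thus have proportional nonzero columns in $X^\infty$, and lie in the same component of its graph.

Take $\nu=0$. The recursion splits over $\mathrm{span}(g_2)$ and its orthogonal complement, so $\{5,6\}$ is a component. Suppose that $\{1,3\}$ and $\{2,4\}$ are not joined. By (A.2), $y_a$ is a multiple of $x_a$ for $a\le4$. Therefore $x_a$ is an eigenvector of $\Psi^{a-1}$, and $\Psi^a=\Psi^{a-1}+c_ax_ax_a^\top$ for some scalars $c_a$.

Since $g_1$ is an eigenvector of both $\Psi^0$ and $\Psi^2$, we get $c_2=0$. Since $x_2$ is an eigenvector of both $\Psi^1$ and $\Psi^3$, we get $c_3=0$. Periodicity then forces $c_1=c_4=0$. But now $\Psi^0g_1=\gamma(x_1)g_1=\gamma(x_3)g_1$, which is false. So the components at $\nu=0$ are $\{1,2,3,4\}$ and $\{5,6\}$.

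The normalized affinity of this graph has a gap after its second eigenvalue, and its spectral embedding sends the two components to two orthogonal unit vectors. By continuity, for small $\nu>0$ and all large $m$, the embedding of $X^{(m)}$ is arbitrarily close to this one, up to an orthogonal transformation. Hence $K$-means returns the same partition. ∎
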